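\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\ii{\mathrm{i}}
\def\ma{\mathsf{a}}
\def\mb{\mathsf{b}}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf With one input and positive unstable poles,\\
the long-horizon LP invariance test loses only a logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control invariant set can be computed by scaling a polytope until a linear
program (LP) certifies that it can be steered back into itself in $N$ steps.
The certificate is only sufficient. We ask how the poles determine the factor
lost in the scale as $N\to\infty$, for controllable systems with a symmetric box
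input constraint and no state constraints. With one input, the loss is
$O(\ln(2D)+\sqrt r)$ in every state dimension. Here $D$ is the largest number of
positive real unstable poles whose rates lie within one octave, and $r$ counts
the unstable poles that are not positive real. For every single-input system
whose unstable poles lie in $(1,2]$, the worst loss over all polytopes has order
exactly $\ln(2D)$. Examples show that the square root is needed for complex
poles, and that the logarithmic bound fails with two inputs.
\end{abstract}

\section{Introduction}

A set is control invariant if admissible inputs can keep the state inside it.
Such sets supply the terminal constraints of predictive control, and they are
classically computed by iterating a backward operator \cite{BM}. Exact methods
scale poorly. Even verifying control invariance of a polytope given by
inequalities is coNP-complete \cite{VH}.

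Fiacchini and Alamir \cite{FA} avoid this difficulty. They look for a large
multiple $\alpha\Omega$ of a given polytope that can be steered into itself in
$N$ steps, and they replace this condition by a sufficient LP. They leave the
necessity of the LP undecided. In later tests on random systems of dimension at
most 12, the LP and the exact condition nearly agreed in most cases \cite{FA2}.
A related LP for polytope containment appears in \cite{ST}. For zonotopes it
loses at most the square root of the number of generators of the inner set
\cite{KSA}. For the invariance test with long horizons, the Kadec--Snobar
theorem \cite{KS} gives the square root of the number of unstable poles. These
bounds ignore where the poles are. To our knowledge, it has not been asked which
property of the poles governs the loss.

We study this question as $N\to\infty$, for controllable systems with a
symmetric box input constraint and no state constraints. Give a real pole
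$\lambda>1$ the rate $1-1/\lambda$, and let $D$ be the largest number of rates
in an interval $[s,2s]$. With one input and $r$ other unstable poles, the loss
is $O(\ln(2D)+\sqrt r)$ for every polytope (Theorem~\ref{th:upper}). If all
unstable poles lie in $(1,2]$, some polytope has a loss of order $\ln(2D)$
(Theorem~\ref{th:lower}). The order of the worst loss is thus determined for
each such system. It depends on how crowded the poles are, and not on how many
there are.

The upper bound rests on a logarithmic estimate for orthogonal projections onto
totally nonnegative subspaces. We derive it from Lam's expansion of products of
minors \cite{Lam} and a version of Kenyon's loop formula \cite{Ken}, with
unipotent monodromies as in \cite{Dub}. The estimate is analogous to the
localization of electrical flows \cite{SRS,GNS}, and the passage from weighted
orthogonal projections to an $\ell_1$ bound is borrowed from that setting
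\cite{GHR}. The lower bound adapts the classical argument for trigonometric
projections \cite{DL}. Well-separated rates correspond to lacunary M\"untz
spaces, for which see \cite{GL}.

\paragraph*{Notations}
We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and
$x\asymp y$ if also $y\lesssim x$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$
denote the Euclidean operator norm and the Frobenius norm. For a matrix,
$\|\cdot\|_1$ is the largest absolute column sum and $\|\cdot\|_\infty$ is the
largest absolute row sum. The Minkowski sum is $\oplus$, and
$\N=\{1,2,\dots\}$. Poles are counted with multiplicity, and unstable means of
modulus greater than one.

\section{Problem formulation and preliminary results}

Consider the system
\[
x^+=Ax+Bu,\qquad x\in\R^n,\qquad u\in U=[-1,1]^m .
\]

\begin{assumption}\label{ass}
The pair $(A,B)$ is controllable and has $d\ge1$ unstable poles. The set
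$\Omega$ is a polytope with the origin in its interior.
\end{assumption}

This assumption holds throughout. Define
\[
\Omega_N^\alpha=\Big\{x:\ A^Nx+\sum_{k=1}^NA^{N-k}Bu_k\in\alpha\Omega
\text{ for some }u_k\in U\Big\},\qquad
\alpha_N^*=\sup\{\alpha:\ \alpha\Omega\subseteq\Omega_N^\alpha\}.
\]
If $\alpha\Omega\subseteq\Omega_N^\alpha$, the convex hull of
$\Omega_1^\alpha,\dots,\Omega_N^\alpha$ is control invariant \cite{FA}. The LP
of \cite[Section III-B]{FA} uses Farkas' lemma to search for a linear map that
sends $(x,0)$ to an admissible $(x,u_1,\dots,u_N)$. Its value $\alpha_N$ is
therefore the supremum of the $\alpha$ for which there are matrices $K_k$ with
\begin{equation}\label{eq:LP}
\Big(A^N+\sum_{k=1}^NA^{N-k}BK_k\Big)\Omega\subseteq\Omega,
\qquad \alpha K_k\Omega\subseteq U .
\end{equation}

Let $\Pi:\R^n\to\R^d$ give the unstable coordinates, so that $\Pi A=A_u\Pi$,
and put $B_u=\Pi B$. Define
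\[
R=[\,A_u^{-1}B_u\ \ A_u^{-2}B_u\ \cdots\,],\qquad
Z=\{Ru:\ \|u\|_\infty\le1\}.
\]
The set $Z$ is a symmetric convex body. Let $\alpha^*$ be the largest $\alpha$
with $\alpha\Pi\Omega\subseteq Z$. Let $\alpha^\circ$ be the supremum of the
$\alpha$ for which there are gains with
\begin{equation}\label{eq:inf}
\Pi+\sum_{k\ge1}A_u^{-k}B_uK_k=0,\qquad \alpha K_k\Omega\subseteq U .
\end{equation}
Controllability gives $0<\alpha^\circ\le\alpha^*$.

\begin{proposition}\label{prop:lim}
As $N\to\infty$, $\alpha_N^*\to\alpha^*$ and $\alpha_N\to\alpha^\circ$.
\end{proposition}

\begin{proof}
Every state in $\ker\Pi$ can be steered to the origin in finite time by
admissible inputs \cite[Chapter 3]{HL}. By scaling, these inputs can be
arbitrarily small. Also, $A_u^{-N}\Pi\Omega\subseteq\epsilon_N\Pi\Omega$ with
$\epsilon_N\to0$.

If $\alpha<\alpha^*$, each vertex of $\alpha\Omega$ can be steered into
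$\ker\Pi$ and then to the origin. So $\alpha_N^*\ge\alpha$ for large $N$.
Conversely, $\alpha\Omega\subseteq\Omega_N^\alpha$ implies
$\alpha\Pi\Omega\subseteq\epsilon_N\alpha\Pi\Omega\oplus Z$. Comparing support
functions gives $(1-\epsilon_N)\alpha\le\alpha^*$.

By controllability, a small error in the equality in \eqref{eq:inf} can be
removed by a small change of $K_1,\dots,K_d$. Gains satisfying \eqref{eq:LP}
have error $O(\epsilon_N)$, so $\limsup\alpha_N\le\alpha^\circ$. For the same
reason, if $\alpha<\alpha^\circ$ then \eqref{eq:inf} has a solution with
finitely many nonzero gains. It maps every state linearly into $\ker\Pi$. Append
small inputs that steer a basis of $\ker\Pi$ to the origin, extended linearly.
This gives \eqref{eq:LP} for all large $N$.
\end{proof}

\begin{definition}
The gap of the LP is
$\Gamma(\Omega)=\alpha^*/\alpha^\circ=\lim_{N\to\infty}\alpha_N^*/\alpha_N$.
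\end{definition}

\begin{remark}
Since $\theta\Omega_k^\alpha\subseteq\Omega_k^{\theta\alpha}$ for
$0<\theta\le1$, an upper bound on $\alpha_N^*/\alpha_N$ also bounds the loss in
the invariant set. Our lower bounds concern only the certified scale $\alpha$.
\end{remark}

Let $E\subset\ell_1$ be the row space of $R$. Its projection constant
$\lambda(E)$ is the infimum of $\|Q\|_1$ over the projections $Q$ of $\ell_1$
onto $E$.

\begin{proposition}\label{prop:proj}
One has $\sup_\Omega\Gamma(\Omega)=\lambda(E)\le\sqrt d$. The supremum is
unchanged if $\Omega$ is required to be symmetric.
\end{proposition}

\begin{proof}
The projections onto $E$ are the matrices $Q=(LR)^T$ with
$L:\R^d\to\ell_\infty$ and $RL=I$. They satisfy
$\|Q\|_1=\max_{z\in Z}\|Lz\|_\infty$. Taking the $K_k$ to be the blocks of
$-L\Pi$ gives $\Gamma(\Omega)\le\|Q\|_1$.

Conversely, identify $\R^d$ with the unstable subspace. Let $\Omega$ be the
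product of a symmetric polytope between $Z$ and $(1+\epsilon)Z$ with a symmetric
polytope in $\ker\Pi$. Then $\alpha^*\ge1/(1+\epsilon)$. Restricting a solution
of \eqref{eq:inf} to $\R^d$ gives $\lambda(E)\le1/\alpha$. Hence
$\Gamma(\Omega)\ge\lambda(E)/(1+\epsilon)$.

Finally, every $d$-dimensional subspace of a Banach space is the range of a
projection of norm at most $\sqrt d$ \cite{KS}.
\end{proof}

\section{Projections onto totally nonnegative subspaces}

A subspace of $\R^N$ is totally nonnegative if it is the column space of an
$N\times p$ matrix $V$ of rank $p$ whose maximal minors $\Delta_I$ are all
nonnegative. Positive scaling of coordinates preserves this property. In this
section $V$ is such a matrix, with orthonormal columns and rows $v_i^T$.

\subsection{Determinants and loops}

Place $1,\dots,N$ in order on a circle. We use the following result.

\begin{lemma}[{\cite[Theorems 2.1 and 3.1]{Lam}}]\label{lem:lam}
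There are numbers $F_{\tau,T}\ge0$ such that
$\Delta_I\Delta_J=\sum_\tau F_{\tau,I\cap J}$ for all $p$-element sets $I,J$.
The sum runs over the noncrossing perfect matchings $\tau$ of the symmetric
difference of $I$ and $J$ in which every pair joins $I\setminus J$ to
$J\setminus I$.
\end{lemma}

Regard the circle as the equator of a sphere, and let
$M_1,\dots,M_N\in SL_2(\R)$. A closed curve that crosses the equator northward
at $i_1$, southward at $i_2$, and so on, has the trace
$\tr\gamma=\tr(M_{i_1}M_{i_2}^{-1}M_{i_3}M_{i_4}^{-1}\cdots)$. The next lemma is
the form of Kenyon's formula \cite{Ken} that we need.

\begin{lemma}\label{lem:loop}
There is a random finite family of disjoint simple closed curves, crossing the
equator only at the marked points and with a law depending only on $V$, such
that
\begin{equation}\label{eq:loop}
\det\Big(\sum_iM_i\otimes v_iv_i^T\Big)=\E\prod_\gamma\tfrac12\tr\gamma .
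\end{equation}
\end{lemma}

\begin{proof}
Let $e_i$ and $f_i$ be the bases of two copies of $\R^N$, and let $\mathcal M$
act as $M_i$ on the span of $e_i,f_i$. By the Cauchy--Binet formula, the
determinant is $\langle\psi,(\wedge^{2p}\mathcal M)\psi\rangle$, where
$\psi=\sum_{I,J}\Delta_I\Delta_J\,e_I\wedge f_J$.

Group the terms by $T=I\cap J$ and by the symmetric difference $S$. Call an
element of $S$ odd or even according to its position in $S$. Sorting the factors
in the order $e_1,f_1,e_2,f_2,\dots$ gives the sign
$(-1)^{\#\{(i,j)\in I\times J:\,j<i\}}$. For fixed $S$ and $T$, this is a
constant times $-1$ to the number of even elements of $S$ in $I$. Each pair of a
noncrossing matching joins an odd element to an even one. By
Lemma~\ref{lem:lam}, the $(S,T)$ component of $\psi$ is thus identified with
\[
\pm\sum_\tau F_{\tau,T}\,\omega_\tau,\qquad
\omega_\tau=\bigotimes_{\{i,j\}\in\tau,\ i\text{ odd}}
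(e_i\otimes f_j-f_i\otimes e_j).
\]
Since $\det M_i=1$, the operator acts on this component as
$\bigotimes_{i\in S}M_i$. The matrix
$\Sigma=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ satisfies
$\Sigma M_i^T\Sigma^T=M_i^{-1}$. Contracting indices therefore gives
$\langle\omega_{\tau'},(\bigotimes M_i)\omega_\tau\rangle=\prod_\gamma\tr\gamma$,
where the curves are formed by drawing $\tau$ in the northern hemisphere and
$\tau'$ in the southern one. Give this family the weight
$2^{\#\text{curves}}F_{\tau,T}F_{\tau',T}$. Setting every $M_i=I$ shows that the
weights sum to one.
\end{proof}

\subsection{An inequality for four arcs}

It is useful to be able to split coordinates. Given $a_i>0$, replace the point
$i$ by an arc of length $a_i^2$, on which $v(t)=v_i/a_i$. Let $\mathcal P$ be
the orthogonal projection on $L_2$ of the circle with kernel
$\mathcal P(t,t')=v(t)^Tv(t')$, and put
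\[
w(J,J')=\iint_{J\times J'}\mathcal P(t,t')^2\,dt\,dt' .
\]
Subdividing an arc replaces a row of $V$ by consecutive positive multiples of
it. This keeps the columns orthonormal and the minors nonnegative, so
Lemma~\ref{lem:loop} applies to every finite subdivision.

\begin{lemma}\label{lem:four}
Any four disjoint arcs $J_1,\dots,J_4$ in cyclic order satisfy
$\min\{w(J_1,J_3),w(J_2,J_4)\}\le5/3$.
\end{lemma}

\begin{proof}
Let $\delta$ be the largest value of this minimum. It is attained by four arcs
that cover the circle. If $w(J_1,J_3)>w(J_2,J_4)$, shrink $J_1$ in favour of
$J_2$ until equality holds, and argue symmetrically in the opposite case. So we
may assume that both quantities equal $\delta$. Put $T_i=\int_{J_i}vv^T$. Then
$\sum_iT_i=I$ and $\tr T_1T_3=\tr T_2T_4=\delta$. The matrix
\[
X=T_3-(T_2+T_3)(T_3+T_4)
\]
satisfies $\tr X=\tr T_1T_3-\tr T_2T_4=0$.

\emph{Step 1: $|\tr X^2|\le8\delta$.}
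Let $\mathcal P_{ij}$ be the blocks of $\mathcal P$. A block between disjoint
sets has norm at most $1/2$, because it is a block of $\mathcal P-I/2$. Split
$J_2$ into consecutive arcs $J',J''$ with $w(J_1,J'')=w(J',J_3)$, which is
possible by continuity. This common value is at most $\delta$. Splitting the
product accordingly gives
\begin{equation}\label{eq:three}
\|\mathcal P_{12}\mathcal P_{23}\|_F
\le\tfrac12\sqrt\delta+\tfrac12\sqrt\delta=\sqrt\delta .
\end{equation}
The same holds for any three consecutive arcs.

Let $\phi$ and $\psi$ be multiplication by the indicators of $J_2\cup J_3$ and
$J_3\cup J_4$. The commutators $G=[\mathcal P,\phi]$ and $H=[\mathcal P,\psi]$
satisfy
\[
-GH=\mathcal P\phi\mathcal P^\perp\psi\mathcal P
+\mathcal P^\perp\phi\mathcal P\psi\mathcal P^\perp,
\qquad \mathcal P^\perp=I-\mathcal P .
\]
The first term has matrix $X$ on the range of $\mathcal P$. By transposition and
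cyclicity, the squares of the two terms have equal traces. Hence
$2|\tr X^2|\le\|GH\|_F^2$.

Write $G=G_0+G_1$ and $H=H_0+H_1$, where $G_1,H_1$ contain the blocks between
opposite arcs. Then $\|G_1\|_F=\|H_1\|_F=2\sqrt\delta$ and
$\|G_0\|,\|H\|\le1/2$. The operator $G_0$ couples the arcs $1,2$ and $3,4$,
while $H_0$ couples $2,3$ and $4,1$. So $G_0H_0$ consists of four blocks of the
type \eqref{eq:three}. It follows that
\[
\|GH\|_F\le\|G_0H_0\|_F+\|G_1H\|_F+\|G_0H_1\|_F\le4\sqrt\delta .
\]

\emph{Step 2: four choices of matrices.}
Use \eqref{eq:loop} with a single matrix $M_i$ on each arc $J_i$. Then
$\tr\gamma$ depends only on the homotopy class of $\gamma$ in the sphere
punctured at the four endpoints. The standard loops around the punctures carry
the matrices $g_i=M_iM_{i+1}^{-1}$, with indices modulo four. Let
$\ma=\left[\begin{smallmatrix}1&z\\0&1\end{smallmatrix}\right]$ and
$\mb=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. Direct
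calculation gives the following table.
\[
\begin{array}{c|c|c|ccc}
j&(M_1,M_2,M_3,M_4)&\text{left side of \eqref{eq:loop}}
&\tr g_1g_2&\tr g_2g_3&\tr g_1g_3\\ \hline
1&(I,\ma,I,\mb)&\det(I-zT_2T_4)&2&2-z&2+z\\
2&(\ma,I,\mb,I)&\det(I-zT_1T_3)&2-z&2&2+z\\
3&(I,\ma,\ma\mb,\mb)&\det(I+zX)&2+z&2-z&2\\
4&(I,\ma,\mb\ma,\mb)&\det(I+zX^T)&2+z&2-z&2+z^2
\end{array}
\]
In every row, all four $g_i$ have trace $2$. So only essential curves, which
have two punctures on each side, affect the product in \eqref{eq:loop}.

Disjoint essential curves on this surface are homotopic. We also use the
following classical facts, see \cite[Section 2]{MPT}. The classes of essential
simple curves are the vertices of the Farey triangulation. The classes
$g_1g_2$, $g_2g_3$, $g_1g_3$ form a triangle. If two triangles share the
vertices $\gamma_1,\gamma_2$ and have third vertices $\gamma_3,\gamma_3'$, and
all $\tr g_i=2$, then
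\begin{equation}\label{eq:fricke}
\tr\gamma_3+\tr\gamma_3'=8-\tr\gamma_1\,\tr\gamma_2 .
\end{equation}

In row $j$, expand $\tr\gamma=2+l_jz+q_jz^2+\cdots$. Put $l=(l_1,l_2,l_3)$ and
$q=q_1+q_2+(q_3+q_4)/2$. On the initial triangle, $l_4=l_3$ and the three values
of $(l;q)$ are
\begin{equation}\label{eq:values}
(0,-1,1;\,0),\qquad(-1,0,-1;\,0),\qquad(1,1,0;\,\tfrac12).
\end{equation}
The three vectors $l$ have sum zero, squared length $2$ and mutual inner
products $-1$. If a triangle carries these values, \eqref{eq:fricke} gives
\begin{align*}
l(\gamma_3')&=-2l(\gamma_1)-2l(\gamma_2)-l(\gamma_3)=l(\gamma_3),\\
q(\gamma_3')&=1-2q(\gamma_1)-2q(\gamma_2)-q(\gamma_3)=q(\gamma_3),
\end{align*}
and it preserves $l_4=l_3$. By induction, every essential curve has one of the
values \eqref{eq:values}.

\emph{Step 3: two moments.}
Let $k$ be the random number of essential curves, and let $(l;q)$ be their
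common value. Adding the coefficients of $z$ in rows 1 and 2 of \eqref{eq:loop}
gives $\E[k(l_1+l_2)]=-4\delta$. Since $l_1+l_2\ge-1$, we obtain
$\E k\ge4\delta$.

Next add the coefficients of $z^2$ in the four rows, with weights
$1,1,\frac12,\frac12$. This gives
\[
\E\Big[\frac{kq}2+\frac{k(k-1)}4\Big]
=\delta^2-\tfrac12\tr\big((T_2T_4)^2\big)
-\tfrac12\tr\big((T_1T_3)^2\big)-\tfrac12\tr X^2 .
\]
Here $q\ge0$, and a product of two positive semidefinite matrices has real
eigenvalues. Step 1 therefore yields $\E[k(k-1)]\le4\delta^2+16\delta$. If
$\delta>5/3$, Jensen's inequality gives
$\E[k(k-1)]\ge16\delta^2-4\delta>4\delta^2+16\delta$, a contradiction.
\end{proof}

\subsection{The logarithmic bound}

The inequality allows any part of the circle to be cut in two at a cost
proportional to its length.

\begin{theorem}\label{th:kernel}
Let $P$ be the orthogonal projection onto a totally nonnegative subspace of
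$\R^N$. Let $S$ be a set of indices, and let $t\ge1$ satisfy
$\sum_{i,j\in S}P_{ij}^2\le t$. Then, for all $a_i>0$,
\[
\sum_{i,j\in S}a_ia_j|P_{ij}|\le(7+21\ln t)\sum_{i\in S}a_i^2 .
\]
\end{theorem}

\begin{proof}
Normalize $\sum_{i\in S}a_i^2=1$ and identify $S$ with the union of its arcs.
The left side is $\iint_{S\times S}|\mathcal P|$. Put $\delta=5/3$. By the
Cauchy--Schwarz inequality, a rectangle $J\times J'$ with $w(J,J')\le\delta$
contributes at most $\sqrt{\delta|J||J'|}$.

Let $W$ be a finite union of arcs, of total length $\ell$, with its induced
cyclic order. Divide it into four consecutive parts $W_1,C,W_2,C'$ of equal
length. By Lemma~\ref{lem:four}, we may label them so that
$w(W_1,W_2)\le\delta$. Bisect $C$ into $C_1$, next to $W_1$, and $C_2$, next to
$W_2$. By the lemma, $w(C_1,W_2)\le\delta$ or $w(W_1,C_2)\le\delta$. In the
first case add $C_1$ to $W_1$. Otherwise add $C_2$ to $W_2$. Repeat indefinitely
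with the remaining half of $C$, and then treat $C'$ in the same way.

This partitions $W$, up to a null set, into two parts of length at most
$3\ell/4$. The $j$-th bisection adds to $W_1\times W_2$ a rectangle with one
side of length $2^{-j}\ell/4$. The other side has length at most $\ell/2$ while
$C$ is treated, and at most $3\ell/4$ while $C'$ is treated. Hence
\[
\iint_{W_1\times W_2}|\mathcal P|
\le\sqrt\delta\,\ell\Big[\frac14+\Big(\frac1{\sqrt8}+\frac{\sqrt3}4\Big)
\sum_{j\ge1}2^{-j/2}\Big]<3\ell .
\]

Starting from $S$, cut every part in this way for
$h=\lceil\log_{4/3}t\rceil$ rounds. The ordered pairs separated in one round
contribute at most $6$. The pairs that are never separated have measure at most
$(3/4)^h\le1/t$, so they contribute at most $1$ by the Cauchy--Schwarz
inequality. The total is at most $1+6h\le7+21\ln t$.
\end{proof}

By truncation and continuity, the theorem also holds for finite $S$ and a
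finite-dimensional subspace of $\ell_2$ with nonnegative maximal minors.

\section{The gap for single-input systems}

Let $m=1$. Write the positive real unstable poles as $1/\mu_1,\dots,1/\mu_p$,
and call $\sigma_j=1-\mu_j$ their rates. Let $r=d-p$. Let $D$ be the largest
number of rates in an interval $[s,2s]$, with $D=1$ if $p=0$. Summing over
octaves gives
\begin{equation}\label{eq:octave}
\sum_j\min\{\sigma_j/\theta,\ \theta/\sigma_j\}\le4D\qquad(\theta>0).
\end{equation}

By controllability, $E$ contains the $p$-dimensional space $E_0$ spanned by the
sequences $(k^i\mu_j^k)_{k\in\N}$, with $i$ less than the multiplicity of
$\mu_j$. This space is totally nonnegative. Indeed, the ratio of any maximal
minor to the first one is a Schur polynomial in $\mu_1,\dots,\mu_p$. This is the
bialternant formula when the $\mu_j$ are distinct, and it follows by continuity
otherwise. Schur polynomials have nonnegative coefficients.

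Both bounds use the Blaschke product
\[
\Theta(z)=\prod_{j=1}^p\frac{z-\mu_j}{1-\mu_jz}.
\]

\subsection{Upper bound}

We first construct a projection whose entries are polynomial in $D$ and decay
between distant time scales. Theorem~\ref{th:kernel} will then turn the
polynomial into a logarithm. Put $\kappa(k,l)=\min\{k/l,l/k\}^{1/4}$.

\begin{lemma}\label{lem:rough}
There is a real matrix $(F_{kl})_{k,l\in\N}$ with columns in $E_0$ such that
$Ff=f$ for $f\in E_0$ and $|F_{kl}|\lesssim D^3\kappa(k,l)/k$.
\end{lemma}

\begin{proof}
Let $H_k$ be the sum of the principal parts of $z^{k-1}\sqrt{1-z}/\Theta(z)$ at
the zeros of $\Theta$. The function $G_k=\Theta H_k/\sqrt{1-z}$ is analytic off
$[1,\infty)$. Define $F$ by $G_k(z)=\sum_lF_{kl}z^{l-1}$.

The function $G_k$ depends linearly on the derivatives of $z^{k-1}$ at each
$\mu_j$ of order less than the multiplicity. Hence the columns of $F$ lie in
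$E_0$. Moreover, $G_k$ has these same derivatives. Pairing Taylor coefficients
with $f\in E_0$ gives a linear combination of these derivatives, so $Ff=f$.

Consider the curves $\zeta=e^{\ii\theta-\eta|\theta|}$ and
$z=e^{\ii\varphi+\eta|\varphi|}$, where $|\theta|,|\varphi|\le\pi$ and
$\eta=c/D$ for a small absolute constant $c$. The first encloses every $\mu_j$,
and $|1-\mu_j\zeta|\ge\max\{\sigma_j,|\theta|/\pi\}$. By \eqref{eq:octave},
\[
1-|\Theta(\zeta)|^2\le
\sum_j\frac{(1-\mu_j^2)(1-|\zeta|^2)}{|1-\mu_j\zeta|^2}\lesssim\eta D .
\]
Thus $|\Theta(\zeta)|\ge1/2$, and $|\Theta(z)|\le2$ by reflection. Also
$|z-\zeta|\gtrsim\eta(|\theta|+|\varphi|)$. Cauchy's formula gives
\[
H_k(z)=\frac1{2\pi\ii}\oint
\frac{\zeta^{k-1}\sqrt{1-\zeta}}{\Theta(\zeta)(z-\zeta)}\,d\zeta,
\qquad\text{so}\qquad
|G_k(z)|\lesssim\frac1{\eta|\varphi|^{1/2}}
\int_0^\infty\frac{\theta^{1/2}e^{-\eta k\theta}}{\theta+|\varphi|}\,d\theta .
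\]
On the second curve, $2\pi\ii F_{kl}=\oint G_k(z)z^{-l}dz$, the singularity at
$1$ being integrable. Since $\oint G_k\,dz=0$, we may also replace $z^{-l}$ by
$z^{-l}-1$. Now use
\[
|z^{-l}|\le(\eta l|\varphi|)^{-1/4},\qquad
|z^{-l}-1|\lesssim(l|\varphi|)^{1/4},\qquad
\int_0^\infty\frac{\varphi^{-1/2\pm1/4}}{\theta+\varphi}\,d\varphi
\lesssim\theta^{-1/2\pm1/4}.
\]
The two versions give $|F_{kl}|\lesssim\eta^{-2}k^{-3/4}l^{-1/4}$ and
$|F_{kl}|\lesssim\eta^{-9/4}k^{-5/4}l^{1/4}$.
\end{proof}

\begin{theorem}\label{th:upper}
For every single-input system and every $\Omega$ satisfying
Assumption~\ref{ass},
\[
\Gamma(\Omega)\lesssim\ln(2D)+\sqrt r .
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:proj}, it suffices to bound $\lambda(E)$.

\emph{Step 1: weights.}
The projections $Q$ onto $E$ with finitely many nonzero columns form a convex
set. The nonnegative sequences $\xi$ of sum at most one form a weak$^*$ compact
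convex subset of $\ell_1=c_0^*$. The function $\sum_{k,l}\xi_l|Q_{kl}|$ is
convex in $Q$, and linear and weak$^*$ continuous in $\xi$. By the minimax
theorem, it suffices to bound its infimum over $Q$ for each probability vector
$\xi$. Given $\xi$, put
\[
b_k=\frac1k\sum_l\xi_l\,\kappa(k,l),\qquad a_k=\sqrt{\xi_k+b_k}.
\]
Then $\|a\|_2\lesssim1$. The $a_k$ decay at most polynomially, so the
coordinatewise quotient $E/a$ lies in $\ell_2$. Let $\tilde P$ and $P$ be the
orthogonal projections onto $E/a$ and $E_0/a$.

The matrix $(a_k\tilde P_{kl}/a_l)$ has columns in $E$ and fixes $E$. Keeping
its first $N$ columns gives a matrix $Q_N$ whose restriction to $E$ tends to the
identity. So $(Q_N|_E)^{-1}Q_N$ is an allowed projection for large $N$. Since
$\xi_l\le a_l^2$, the infimum is at most $\sum_{k,l}a_ka_l|\tilde P_{kl}|$.
Moreover, $\|\tilde P-P\|_F=\sqrt r$. It remains to show that
\begin{equation}\label{eq:goal}
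\sum_{k,l}a_ka_l|P_{kl}|\lesssim\ln(2D).
\end{equation}

\emph{Step 2: comparison with Lemma~\ref{lem:rough}.}
Put $Y_{kl}=F_{kl}a_l/a_k$. The definition of $b$ gives
$lb_l\le kb_k/\kappa(k,l)$. Therefore
\[
\sum_la_l^2\,\kappa(k,l)^{3/2}
\le kb_k\Big(1+\sum_l\frac{\kappa(k,l)^{1/2}}l\Big)\lesssim kb_k .
\]
Since $1+\ln^2(k/l)\lesssim\kappa(k,l)^{-1/2}$, there is $M\ge2$ with
$M\lesssim D^6$ such that
\begin{equation}\label{eq:rows}
\sum_lY_{kl}^2\big(1+\ln^2(k/l)\big)\le M/k\qquad(k\in\N).
\end{equation}
The matrix $Y$ has finite rank, square-summable rows and columns in $E_0/a$. It
is thus a bounded projection of $\ell_2$ onto $E_0/a$, so $YP=P$ and $PY=Y$.

\emph{Step 3: pairs with $|\ln(k/l)|<2M$.}
Each such pair lies in one of the sets $S=\{k:\ 2Mj\le\ln k<2M(j+2)\}$, with $j$
an integer. Each index lies in two of these sets. From $P=YP$ and
\eqref{eq:rows},
\[
\sum_{k,l\in S}P_{kl}^2\le\sum_{k\in S}\sum_lY_{kl}^2\lesssim M^2 .
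\]
By Theorem~\ref{th:kernel}, these pairs contribute $O(\ln M)$ to
\eqref{eq:goal}.

\emph{Step 4: the other pairs.}
For $L\ge1$ and real $t$, let $\phi$ be the diagonal matrix with entries
$\phi_k=\min\{1,\max\{0,(\ln k-t)/L\}\}$. Let $y_k$ be the distance from $\ln k$
to $[t,t+L]$. Then $|\phi_k-\phi_l|\le|\ln(k/l)|/\max\{L,y_k\}$. Since
$(I-P)\phi P=(I-P)[\phi,Y]P$, estimate \eqref{eq:rows} gives
\[
\sum_{\ln k\le t,\ \ln l\ge t+L}P_{kl}^2
\le\tfrac12\|[\phi,P]\|_F^2=\|(I-P)\phi P\|_F^2
\le\sum_k\frac M{k\max\{L,y_k\}^2}\lesssim\frac ML .
\]
Partition the axis of $\ln k$ into intervals of length $L$. A pair with
$2L\le|\ln(k/l)|<4L$ lies in two intervals whose positions differ by $2$, $3$ or
$4$. Each corresponding block of $P$ has Frobenius norm $O(\sqrt{M/L})$. By the
Cauchy--Schwarz inequality, all these pairs together contribute
$O(\sqrt{M/L}\,\|a\|_2^2)$. Summing over $L=M,2M,4M,\dots$ gives $O(1)$, and
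\eqref{eq:goal} follows.
\end{proof}

In particular, the gap stays bounded in any dimension if the unstable poles are
positive and each octave contains a bounded number of rates.

\subsection{Lower bound for each system}

The logarithm is attained whatever the arrangement of the poles in $(1,2]$. We
construct an oscillating sequence whose shifts lie in $E$ in one direction and
are orthogonal to $E$ in the other.

\begin{theorem}\label{th:lower}
Consider a controllable single-input system with $d\ge1$ unstable poles, all in
$(1,2]$. Then some symmetric polytope satisfies
$\Gamma(\Omega)\gtrsim\ln(2D)$. Consequently,
\[
\sup_\Omega\Gamma(\Omega)\asymp\ln(2D).
\]
\end{theorem}

\begin{proof}
Since $\Gamma\ge1$, we may assume that $D$ exceeds a large absolute constant.
Let $Q$ be a projection of $\ell_1$ onto $E$, of norm $\lambda\ge1$. By
Proposition~\ref{prop:proj}, it suffices to prove $\lambda\gtrsim\ln D$. In this
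proof we index $\ell_1$ from $0$ and allow complex scalars, which does not
change $\|Q\|_1$. Then $E$ consists of the Taylor coefficient sequences of
$H^2\ominus\Theta H^2$, where $H^2$ is the Hardy space of the disc.

\emph{Step 1: an oscillating sequence.}
Choose $s\le1/2$ such that $[s,2s]$ contains $D$ rates. Write
$\Theta(e^{\ii\theta})=e^{\ii\Phi(\theta)}$ for $|\theta|\le\pi$. Then
\[
\Phi'=\sum_j\frac{1-\mu_j^2}{|1-\mu_je^{\ii\theta}|^2},\qquad
-\Phi''=\sum_j\frac{2\mu_j(1-\mu_j^2)\sin\theta}{|1-\mu_je^{\ii\theta}|^4}.
\]
By \eqref{eq:octave}, $|\Phi^{(i)}(\theta)|\lesssim D/|\theta|^i$ for $i=1,2,3$.
On $W=[s/2,3s]$ all terms of both sums are positive. As $\mu_j\ge1/2$, the $D$
selected terms give $\Phi'\asymp D/s$ and $-\Phi''\asymp D/s^2$ on $W$.

Fix a smooth real function $\chi\ne0$ supported in $[1,2]$. Put
$h_0(\theta)=\chi(\theta/s)$, and let $\beta(k)$, $k\in\mathbb Z$, be the
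Fourier coefficients of $\Theta h_0$. Parseval's identity gives
$\|\beta\|_2\asymp\sqrt s$ and $\|k\beta\|_2\lesssim D/\sqrt s$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:l1}
\|\beta\|_1\lesssim\sqrt D,\qquad
\sum_{|k|>TD/s}|\beta(k)|\lesssim\sqrt{D/T}\quad(T\ge1).
\end{equation}
Van der Corput's lemma \cite[Chapter VIII]{St} bounds $\int e^{\ii\Psi}h_0$ by
$C(\min_W|\Psi''|)^{-1/2}\|h_0'\|_1$ for smooth real $\Psi$. Hence
\begin{equation}\label{eq:sup}
\|\beta\|_\infty\lesssim s/\sqrt D .
\end{equation}
Finally, $\sum_kk|\beta(k)|^2=\frac1{2\pi}\int\Phi'h_0^2\gtrsim D$. Discarding
the terms with $k<0$ and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mass}
\sum_{k\ge0}|\beta(k)|^2\gtrsim s .
\end{equation}

\emph{Step 2: shifts are close to modulations.}
Let $\theta_k$ minimize $|\Phi'-k|$ on $W$. On $[s,2s]$, the function
$\psi(\theta)=(\theta-\theta_k)/(\Phi'(\theta)-k)$ satisfies
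$|\psi|\lesssim s^2/D$ and $|\psi'|\lesssim s/D$. Indeed, if
$\Phi'(\theta_k)=k$, then $1/\psi$ is the mean of $\Phi''$ between $\theta_k$
and $\theta$. Otherwise $\theta_k$ is an endpoint of $W$, and
$|\Phi'-k|\gtrsim D/s$ on $[s,2s]$.

The function $q(\theta)=(e^{-\ii j\theta}-e^{-\ii j\theta_k})/(\theta-\theta_k)$
satisfies $|q|\le|j|$ and $|q'|\le j^2$. For integers $|j|\le D^{1/10}/s$, one
integration by parts gives
\begin{equation}\label{eq:shift}
|\beta(k+j)-e^{-\ii j\theta_k}\beta(k)|\lesssim\int|(h_0\psi q)'|
\lesssim\frac{s^2}D\big(|j|+sj^2\big)\lesssim sD^{-4/5}.
\end{equation}
Use this for $|k|\le2D^{6/5}/s$, and use \eqref{eq:l1} with $T=D^{1/5}$ for the
other $k$. The sum over $k$ of the left side of \eqref{eq:shift} is then
$O(D^{2/5})$.

\emph{Step 3: exact elements of $E$ and of its orthogonal complement.}
Let $J=\lceil D^{1/20}/s\rceil$. There is a trigonometric polynomial $h$ of
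degree less than $J$ such that $h_1=h-h_0$ satisfies
\[
h_1(0)=0,\qquad\|h_1\|_1\lesssim sD^{-2},\qquad
\|h_1\|_2\lesssim s^{1/2}D^{-2},\qquad\|h_1'\|_2\lesssim s^{-1/2}D^{-2}.
\]
To obtain it, take a de la Vall\'ee Poussin mean of $h_0$ of degree comparable
to $J$ and less than $J$. This mean commutes with differentiation. By Jackson's
theorem \cite{DL}, its error on a smooth function $g$ is
$O(J^{-40}\|g^{(40)}\|)$ in each of $L_1$, $L_2$ and $L_\infty$. In particular,
the mean of $h_0$ is $O(D^{-2})$ at $0$. Subtract this value times the Fej\'er
kernel of degree $\lfloor1/s\rfloor$, normalized to equal one at $0$.

Hardy's inequality $\|h_1/\theta\|_2\le2\|h_1'\|_2$ and the bound on $\Phi'$
give $\|(\Theta h_1)'\|_2\lesssim s^{-1/2}D^{-1}$. So the Fourier coefficients
of $\Theta h_1$ have supremum $O(sD^{-2})$, and their absolute sum is
\[
\lesssim s^{-1/2}\|h_1\|_2+s^{1/2}\|(\Theta h_1)'\|_2\lesssim D^{-1}.
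\]

Let $f_j$ be the sequence of Fourier coefficients of
$\Theta he^{-\ii j\theta}$ with index $k\ge0$. If $j\ge J$, this function is
orthogonal to $\Theta H^2$, so $f_j\in E$. If $j\le-J$, it belongs to
$\Theta H^2$, so $f_j$ is orthogonal to $E$. Thus
\begin{equation}\label{eq:jump}
\langle Qf_j,f_j\rangle=\|f_j\|_2^2,\qquad
\langle Qf_{-j},f_{-j}\rangle=0\qquad(j\ge J).
\end{equation}

\emph{Step 4: conclusion.}
Put $g_j(k)=e^{-\ii j\theta_k}\beta(k)$ for $k\ge0$. For $|j|\le D^{1/10}/s$,
Steps 2 and 3 give $\|f_j-g_j\|_1\lesssim D^{2/5}$ and
$\|f_j-g_j\|_\infty\lesssim sD^{-4/5}$. Define
\[
u(j)=\langle Qg_j,g_j\rangle
=\sum_{k,l\ge0}Q_{kl}\,\beta(l)\overline{\beta(k)}\,
e^{\ii j(\theta_k-\theta_l)}.
\]
By \eqref{eq:l1}, \eqref{eq:sup}, \eqref{eq:mass} and \eqref{eq:jump}, there are
absolute constants $c,C>0$ with
\[
\operatorname{Re}\big(u(j)-u(-j)\big)\ge cs-C\lambda sD^{-1/10}
\qquad(J\le j\le D^{1/10}/s).
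\]
Divide by $j$ and sum over this range, on which $\sum1/j\asymp\ln D$. The
coefficients in the formula for $u$ have absolute sum at most
$\lambda\|\beta\|_1\|\beta\|_\infty\lesssim\lambda s$. Sums of $\sin(jt)/j$ over
intervals of positive integers are uniformly bounded. Hence the summed left side
is $O(\lambda s)$, and
\[
\ln D\lesssim\lambda\big(1+D^{-1/10}\ln D\big)\lesssim\lambda .
\]
The matching upper bound is Theorem~\ref{th:upper} with $r=0$.
\end{proof}

\begin{remark}
Some upper bound on the poles is needed in Theorem~\ref{th:lower}. If all $d$
unstable poles are positive and tend to infinity, then eventually $D=d$. But $E$
tends to the span of the first $d$ unit vectors, and $\lambda(E)\to1$.
\end{remark}

\section{Examples}

Two examples show the limits of Theorem~\ref{th:upper}. In both, every pole is
unstable and $\Pi=I$.

\subsection{Example 1: complex poles}

For every even $n$, there is a single-input system with $r=n$ for which the unit
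box has gap at least $\sqrt n/3$.

Let $A^{-1}$ be $\rho<1$ times a direct sum of plane rotations by angles
$\omega_1,\dots,\omega_{n/2}$, where the $\omega_j$ and $2\pi$ are rationally
independent. Let $B=(1,0,1,0,\dots)^T$. The pair is controllable, and the columns
of $R$ are $R_k=\rho^k(\cos k\omega_j,\sin k\omega_j)_j$. Support functions, and
the trace of the equality in \eqref{eq:inf}, give respectively
\[
\alpha^*=\min_{\|c\|_1=1}\sum_k|c^TR_k|,\qquad
n\alpha^\circ\le\sum_k\|R_k\|_\infty\le\sum_k\rho^k .
\]
As $\rho\to1$, equidistribution shows that $\sum_k|c^TR_k|/\sum_k\rho^k$ tends
to $\E|f|$, uniformly on $\|c\|_1=1$. Here $f=c^T(\cos t_j,\sin t_j)_j$ with
independent uniform angles $t_j$. We have $\E f^2=\|c\|_2^2/2$ and
$\E f^4\le3(\E f^2)^2$. H\"older's inequality gives
$\E|f|\ge\|c\|_2/\sqrt6\ge1/\sqrt{6n}$. Thus $\Gamma\ge\sqrt n/3$ for $\rho$
close to one.

\subsection{Example 2: two inputs}

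For every $n\ge3$, there is a two-input system with a single positive real pole
of multiplicity $n$ for which some polytope has gap
$\gtrsim\sqrt n/(\ln n)^{3/2}$.

Let $T$ be the lower triangular Toeplitz matrix with entries
$T_{ij}=\varepsilon_{i-j}/\sqrt n$, where the $\varepsilon_k$ are independent
random signs. The $(i,j)$ entry of $n^{3/2}TT^TT$ is a sum of terms
$\varepsilon_{i-k}\varepsilon_{l-k}\varepsilon_{l-j}$ over at most $n^2$ pairs
$(k,l)$. At most $3n$ terms have a repeated index, and every other monomial
occurs at most six times. So the entry has $L_2$ norm $O(n)$. A polynomial of
degree at most three in random signs satisfies $\|f\|_q\le(q-1)^{3/2}\|f\|_2$
for $q\ge2$ \cite[Chapter 9]{OD}. Taking $q=2\ln n$, we can fix the signs so
that every entry of
\[
X=\begin{bmatrix}0&TT^TT\\T^T&0\end{bmatrix}
\]
is $O((\ln n)^{3/2}/\sqrt n)$. Put $R_0=[I\ \ T]$. Then $R_0X=TT^TR_0$, so
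$R_0L=I$ implies
\[
\frac{n+1}2=\tr TT^T=\tr(XLR_0)\le2n\,\|LR_0\|_\infty\max_{i,j}|X_{ij}| .
\]
Hence $\|LR_0\|_\infty\gtrsim\sqrt n/(\ln n)^{3/2}$ for every right inverse $L$.

Now let $S$ be the lower shift matrix, and set $A=(S+\epsilon I)^{-1}$ and
$B=A[e_1\ \ Te_1]$ with $0<\epsilon<1$. The pair is controllable and its only
pole is $1/\epsilon$. As $\epsilon\to0$, the first $2n$ columns of $R$ tend to
those of $R_0$, up to order. The sum of the norms of the other columns tends to
zero. Right inverses of $R$ with bounded $\|LR\|_\infty$ have uniformly bounded
rows, so their first $2n$ rows accumulate at a right inverse of $R_0$. Therefore
$\lambda(E)\gtrsim\sqrt n/(\ln n)^{3/2}$ for small $\epsilon$, and
Proposition~\ref{prop:proj} gives the claim.

\section{Conclusions}

For long horizons, symmetric box input constraints and no state constraints, the
worst loss of the LP invariance test is a projection constant of the unstable
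dynamics. With one input it is $O(\ln(2D)+\sqrt r)$. When the unstable poles lie
in $(1,2]$, it has order $\ln(2D)$ for each system. The constants have not been
optimized, so the estimates describe growth and need not improve on $\sqrt d$ in
small dimensions. We have not determined the gap at a fixed horizon, under state
constraints, or when there are many real unstable poles of both signs.

\begin{thebibliography}{99}
\bibitem{BM} F. Blanchini and S. Miani. \emph{Set-Theoretic Methods in Control}.
Birkh\"auser, 2008.
\bibitem{DL} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}.
Springer, 1993.
\bibitem{Dub} J. Dub\'edat. Double dimers, conformal loop ensembles and
isomonodromic deformations. \emph{J. Eur. Math. Soc.}, 21, 2019.
\bibitem{FA} M. Fiacchini and M. Alamir. Computing control invariant sets is
easy. arXiv:1708.04797, 2017.
\bibitem{FA2} M. Fiacchini and M. Alamir. Computing control invariant sets in
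high dimension is easy. arXiv:1810.10372, 2018.
\bibitem{GHR} G. Goranci, M. Henzinger, H. R\"acke, S. Sachdeva and
A. R. Sricharan. Electrical flows for polylogarithmic competitive oblivious
routing. In \emph{ITCS}, 2024.
\bibitem{GL} V. I. Gurariy and W. Lusky. \emph{Geometry of M\"untz Spaces and
Related Questions}. Springer, 2005.
\bibitem{GNS} O. Gurel-Gurevich, A. Nachmias and S. Sachdeva. A tight bound on
localization of electrical flows. Preprint, 2026.
\bibitem{HL} T. Hu and Z. Lin. \emph{Control Systems with Actuator Saturation}.
Birkh\"auser, 2001.
\bibitem{KS} M. I. Kadec and M. G. Snobar. Certain functionals on the Minkowski
compactum. \emph{Mat. Zametki}, 10, 1971.
\bibitem{Ken} R. Kenyon. Conformal invariance of loops in the double-dimer
model. \emph{Comm. Math. Phys.}, 326, 2014.
\bibitem{KSA} A. Kulmburg, L. Sch\"afer and M. Althoff. Approximability of the
containment problem for zonotopes and ellipsotopes. arXiv:2404.11185, 2024.
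\bibitem{Lam} T. Lam. Dimers, webs, and positroids. \emph{J. London Math. Soc.},
92, 2015. arXiv:1404.3317.
\bibitem{MPT} S. Maloni, F. Palesi and S. P. Tan. On the character variety of
the four-holed sphere. \emph{Groups Geom. Dyn.}, 9, 2015. arXiv:1304.5770.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge
University Press, 2014.
\bibitem{ST} S. Sadraddini and R. Tedrake. Linear encodings for polytope
containment problems. arXiv:1903.05214, 2019.
\bibitem{SRS} A. Schild, S. Rao and N. Srivastava. Localization of electrical
flows. In \emph{SODA}, 2018.
\bibitem{St} E. M. Stein. \emph{Harmonic Analysis}. Princeton University Press,
1993.
\bibitem{VH} M. E. Villanueva and B. Houska. Verifying control invariance of
H-polytopes is coNP-complete. arXiv:2610.36773, 2026.
\end{thebibliography}

\end{document}
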